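\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcolumntype{Y}{>{\raggedright\arraybackslash}X}
\newcommand{\E}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\U}{\mathcal U}
\newcommand{\I}{\mathcal I}
\newcommand{\X}{\mathcal X}
\newcommand{\pt}{\widetilde\psi}
\newcommand{\po}{\widehat\psi^{*}}
\newcommand{\Aref}{A^{\mathrm{refit}}}
\newcommand{\Acert}{A^{\mathrm{cert}}}
\newcommand{\Aor}{A^{\mathrm{or}}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Var}{Var}

\title{A Saddle-Point Estimator of the Average Treatment Effect\\
with Asymptotically Sharp Data-Poisoning Certificates}
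\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A poisoning audit asks how far appended records can move a reported treatment effect. For augmented inverse-probability weighting (AIPW) with frozen nuisance fits, the answer is a sum of record-level scores. Refitting can invalidate that answer. For bounded outcomes, we construct an estimator whose fully refitted movement is bounded by such a sum, with no remainder, on every data set and at every budget. The estimator is the value of a zero-sum game between upper and lower envelopes of the AIPW score. The envelopes come from a prespecified finite library, such as a net of a nonparametric class. Under uniform overlap, a nondegeneracy condition, and an $o(n^{-1/4})$ rate for the library, the estimator is semiparametrically efficient. Suppose also that the budget is $O(\sqrt n)$, capacities act on finitely many sources, and extreme records lie in the support. Then the certificate equals the true worst-case movement up to $o_P(n^{-1/2})$, and no efficient estimator has a smaller worst case to that order. When a fixed fraction of the records is arbitrary and the library is dense, the certificate is again asymptotically exact. In this regime the worst case is the smallest possible for a universally consistent estimator, under positivity alone. We also give poisoning-uniform confidence intervals at root-$n$ budgets, and show that the remainder in our oracle inequality cannot in general be improved by more than a logarithmic factor.
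\end{abstract}

\noindent\textbf{Keywords:} average treatment effect; certified robustness; data poisoning; maximum bias; semiparametric efficiency.

\section{Introduction}\label{sec:intro}

When a causal analysis accepts records from many contributors, some of them may choose their records to change the conclusion. \citet{kim2026} proposed auditing this risk in advance. The analyst declares which records could be appended and how many each source may supply, and then computes the largest resulting change in an AIPW estimate. If the propensity and outcome fits are frozen, each appended record has a known gain, and a greedy scan solves the problem under nested capacities.

The quantity that matters in deployment is the change after the whole analysis is rerun. For this quantity, \citet{kim2026} gives a local approximation and a global bound. The bound needs capped weights and strongly convex finite-dimensional nuisance models, and in that paper's experiments its median ratio to realized movement always exceeded $10^4$. A sharp refit bound, a theory for flexible nuisance models, and coverage under poisoning were left open.

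A small example shows the difficulty. A stratum contains one treated and one control record, both with outcome $1/2$. Outcomes lie in $[0,1]$, both outcome regressions equal $1/2$, and the propensity is chosen from $\{1/2,1/100\}$ by maximum likelihood. The fitted propensity is $1/2$, so a frozen audit concludes that twelve new records can add at most $12$ to the sum of scores. Now append one treated record with outcome one and eleven controls with outcome zero. The likelihood switches to $1/100$, and the sum of scores rises by more than $55$. The controls steer the fit, and the treated record collects the resulting weight. A flexible model offers many places to do this.

We therefore ask a design question. Can an efficient estimator with flexible nuisance models have a simple and sharp refit certificate, and how small can its worst-case movement be? Our answer rests on a change of coordinates. At each covariate value, an AIPW score can be encoded by two objects, one fixing its maximum and the other its minimum. We give these to opposing players. The treatment effect is the value of the resulting population game, and we estimate it by the value of the empirical game.

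We obtain four results for outcomes in a known bounded range. First, a frozen-score formula bounds the fully refitted movement of this estimator, for every finite library of candidate models, data set, and budget (Theorem~\ref{thm:cert}).

Second, under uniform overlap and a nondegeneracy condition, the estimator agrees with oracle AIPW up to the squared nuisance rate, without cross-fitting. Its certificate is at most the frozen audit of oracle AIPW plus a remainder, with leading constant one (Theorem~\ref{thm:oracle}). The order of that remainder is unavoidable up to a logarithm, even in a randomized trial (Proposition~\ref{prop:remainder}).

Third, at budgets of order $\sqrt n$, under a rate condition and a source-level threat model whose extreme records lie in the support, the certificate is asymptotically exact and no efficient estimator moves less (Theorem~\ref{thm:local}). These are the budgets that shift an estimate by a few standard errors.

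Fourth, with a dense library and an adversary who supplies any fixed fraction of the records, the certificate is asymptotically exact and no universally consistent estimator moves less (Theorem~\ref{thm:global}). This needs neither smoothness nor uniform overlap. The estimator does not use the budget, the catalog, or the capacities.

\subsection{Relationship to existing work}

Most refit audits take the estimator as given. \citet{broderick2020} linearize the effect of deleting records. \citet{moitra2022} and \citet{rubinstein2024} certify deletion robustness for least squares, and the latter obtain asymptotically tight bounds under distributional conditions. \citet{steinhardt2017} bound the loss of poisoned classifiers by minimax duality, and \citet{sosnin2026} certify training procedures by mixed-integer programming. Disjoint-fold ensembles limit the effect of a record on arbitrary learners, as in the private treatment-effect estimators of \citet{lebeda2025}. Their nuisance sensitivity is of the order of the reciprocal of the number of folds, so sensitivity $O(1/n)$ requires folds of bounded size.

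Minimizing worst-case bias is a classical goal \citep{huber1964}, and our root-$n$ lower bound adapts the contiguity argument for shrinking neighborhoods \citep{rieder1994}. Our contribution in that regime is to attain the bound with nonparametric nuisances, against an adversary who sees the data. Robust causal procedures include bounded-influence estimators for parametric working models \citep{cantoni2018}. \citet{cizek2026} show how the breakdown point of double machine learning depends on that of the learner.

The construction has several precedents. Adversarial criteria are used to estimate balancing weights and to reduce clean-data bias \citep{hirshberg2021,chernozhukov2021,gu2026}. Bias-reduced doubly robust estimation makes the AIPW estimate stationary in parametric nuisance coefficients \citep{vermeulen2015}, which removes the first-order effect of refitting. Our game replaces stationarity by a global inequality. Pairwise comparison of candidates underlies $\rho$-estimation \citep{baraud2017}, and saddle-point estimation of linear functionals was developed by \citet{juditsky2009}. Our penalties and the form of our oracle inequality follow \citet{barron1991}. To our knowledge, the envelope game and the resulting sharp guarantees are new. Table~\ref{tab:position} summarizes the comparison.

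\begin{table}[t]
\centering\small
\caption{Guarantees that account for refitting.}\label{tab:position}
\begin{tabularx}{\textwidth}{YYY}
\toprule
Approach & Models & Guarantee\\
\midrule
\citet{kim2026} & Strongly convex parametric nuisances, capped weights & Frozen audit plus a conservative refit term\\
\citet{rubinstein2024} & Least squares & Asymptotically tight deletion bounds\\
\citet{lebeda2025} & Arbitrary learners on disjoint folds & Sensitivity governed by the number of folds\\
This paper & Prespecified libraries, including nonparametric nets & No refit term; matching lower bounds under the conditions of Theorems~\ref{thm:local} and~\ref{thm:global}\\
\bottomrule
\end{tabularx}
\end{table}

\section{Methods}\label{sec:methods}

\subsection{Causal target and threat model}

A record is $O=(X,A,Y)$, with covariates in a Borel set $\X\subseteq\mathbb R^d$, treatment $A\in\{0,1\}$, and outcome $Y\in[0,1]$. Write $e_a(x)=P(A=a\mid X=x)$, $\mu_a(x)=\E(Y\mid A=a,X=x)$, and $\tau=\mu_1-\mu_0$. \emph{Positivity} means that $e_0(X)$ and $e_1(X)$ are almost surely positive. The target is $\psi=\psi(P)=\E\tau(X)$, which is the average treatment effect under the usual identification assumptions.

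To treat the arms symmetrically, define for a record $z=(x,a,y)$
\[
w=ay+(1-a)(1-y),\qquad r_1=1-\mu_1,\qquad r_0=\mu_0 .
\]
Then $r_a(x)=\E(1-W\mid A=a,X=x)$ and $\tau=1-r_0-r_1$. For $\eta=(e_1,\mu_0,\mu_1)$, the AIPW score \citep{robins1994} is
\begin{equation}\label{eq:aipw}
\varphi(z;\eta)=\tau(x)+\frac{w-1+r_a(x)}{e_a(x)} .
\end{equation}
We write $\eta^*$ for the true nuisances and $\varphi^*=\varphi(\cdot;\eta^*)$. For the reference sample $\D_n=\{O_1,\dots,O_n\}$, the oracle AIPW estimate is $\po=n^{-1}\sum_i\varphi^*(O_i)$.

A \emph{threat model} is a family $\I$ of multisets of at most $m$ records, containing the empty set. A finite catalog with nested capacities is one example. The adversary knows $\D_n$ and the estimator. For an estimator $S$, meaning a symmetric function of data sets of any size, the worst-case refitted movement in direction $s\in\{-1,+1\}$ is
\[
\Aref_s(S)=\sup_{I\in\I}s\{S(\D_n\cup I)-S(\D_n)\}.
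\]
Our benchmark is the frozen audit of the oracle. With $h^*_s(x)=\max_{a,y}s\varphi^*(x,a,y)$, it is
\begin{equation}\label{eq:oracle-audit}
\Aor_s=\sup_{I\in\I}\frac1{n+|I|}\sum_{z_j\in I}\{h^*_s(x_j)-s\po\}.
\end{equation}
If each catalog profile offers the four alternatives $(a,y)\in\{0,1\}^2$, this is the fixed-pipeline audit of \citet{kim2026} evaluated at $\eta^*$.

\subsection{Envelopes of the AIPW score}

An \emph{envelope} is a pair $u=(u_0,u_1)$ of nonnegative measurable functions on $\X$. Its \emph{height} is $\bar u=1+u_0+u_1$. For a propensity pair $q=(q_0,q_1)$, with positive entries summing to one, let
\[
\Phi(z;u,q)=\bar u-\frac{u_a+1-w}{q_a},
\]
where all functions are evaluated at $x$. This is the AIPW score with outcome regressions $1+u_1$ and $-u_0$. These regressions lie at or beyond the ends of the outcome range, so the residual term is never positive, whatever the propensity.

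Two envelopes $u$ and $v$ determine a propensity pair and a score:
\begin{equation}\label{eq:kernel}
p_a(u,v)=\frac{1+u_a+v_a}{\bar u+\bar v},\qquad
K(z;u,v)=\Phi\{z;u,p(u,v)\}
=\frac{(v_a+w)\,\bar u-(u_a+1-w)\,\bar v}{1+u_a+v_a}.
\end{equation}
Conversely, a nuisance triple $\eta$ with positive propensities and regressions in $[0,1]$ determines an upper and a lower envelope:
\begin{equation}\label{eq:envelopes}
\begin{aligned}
u^\eta_a&=g^+e_a-r_a, & g^+&=\max_a r_a/e_a,\\
v^\eta_a&=g^-e_a-(1-r_a), & g^-&=\max_a(1-r_a)/e_a .
\end{aligned}
\end{equation}
Let $u^*,v^*$ be the envelopes of $\eta^*$.

\begin{proposition}\label{prop:saddle}
For all envelopes $u,v$ and all such $\eta$:
\begin{enumerate}
\item[(i)] $-\bar v(x)\le K(z;u,v)\le\bar u(x)$ for every record $z$.
\item[(ii)] $K(z;u^\eta,v^\eta)=\varphi(z;\eta)$. The heights of $u^\eta$ and $v^\eta$ are $\max_{a,y}\varphi$ and $-\min_{a,y}\varphi$, and both are at most $1/\min_ae_a$.
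\item[(iii)] Under positivity,
$\E\{K(O;u^*,v)\mid X\}\le\tau(X)\le\E\{K(O;u,v^*)\mid X\}$.
\end{enumerate}
\end{proposition}

Part (iii) makes the treatment effect the value of a game. Part (i) lets each player limit the contribution of every possible record, regardless of the opponent's choice.

\subsection{The estimator and its refit certificate}

Fix $M\ge2$. A \emph{library} is a finite set $\U$ of envelopes of height at most $M$, with code lengths $L(u)$ satisfying $\sum_{u\in\U}\exp\{-L(u)\}\le1$. For example, one can take both envelopes of every triple in a net of a nuisance class, and set $L\equiv\log|\U|$. The library does not change when records are appended. With $\lambda=4M^2$, define for any nonempty data set $\D$
\begin{equation}\label{eq:estimator}
G_\D(u,v)=\sum_{z\in\D}K(z;u,v)+\lambda\{L(u)-L(v)\},
\qquad
\pt(\D)=\frac{\val(G_\D)}{|\D|}.
\end{equation}
Here $\val$ is the value, in mixed strategies, of the matrix game in which $u\in\U$ minimizes and $v\in\U$ maximizes. Constant code lengths cancel. Computing $\pt(\D_n\cup I)$ means solving the game again, so all nuisance fitting and model selection are repeated.

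For a distribution $\pi$ on $\U$, put $h_\pi=\sum_u\pi(u)\bar u$ and
\[
\Gamma_{+1}(\pi)=\max_v\sum_u\pi(u)G_{\D_n}(u,v),\qquad
\Gamma_{-1}(\pi)=-\min_u\sum_v\pi(v)G_{\D_n}(u,v).
\]
Let $\pi_{+1}$ and $\pi_{-1}$ be optimal strategies of the minimizer and maximizer on $\D_n$, and write $\widehat h_s=h_{\pi_s}$.

\begin{theorem}\label{thm:cert}
For every library, every data set $\D_n$, every multiset $I$ of $k$ records with outcomes in $[0,1]$, and both directions $s$,
\begin{equation}\label{eq:frozen}
s\{\pt(\D_n\cup I)-\pt(\D_n)\}\le\frac1{n+k}\sum_{z_j\in I}\{\widehat h_s(x_j)-s\pt(\D_n)\}\le\frac{2Mk}{n+k}.
\end{equation}
More generally, for every threat model, $\Aref_s(\pt)\le\Acert_s$, where
\begin{equation}\label{eq:cert}
\Acert_s=\max_k\min_\pi\frac1{n+k}\Bigl\{\Gamma_s(\pi)+\sup_{I\in\I,\,|I|=k}\sum_{z_j\in I}h_\pi(x_j)\Bigr\}-s\pt(\D_n)
\end{equation}
and $k$ ranges over the feasible cardinalities.
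\end{theorem}

The middle expression in \eqref{eq:frozen} is a fixed-pipeline formula. Suppose the game has a pure saddle point with $\min_au_a=\min_av_a=0$, as holds for envelopes of the form \eqref{eq:envelopes}. Then $\widehat h_s(x)$ is exactly the largest directional value of the fitted AIPW score at $x$.

The choice $\pi=\pi_s$ in \eqref{eq:cert} recovers \eqref{eq:frozen}, and optimizing over $\pi$ can only improve it. For a finite catalog with nested capacities, the greedy scan of \citet[Theorem~1]{kim2026} computes the inner supremum for all $k$. Our sharpness proofs use only point masses $\pi$, so one scan per library member suffices.

In the example of Section~\ref{sec:intro}, the two candidate models give the library $\{(0,0),(49,0)\}$. Use equal code lengths. On the two reference records, either player loses $24.01$ by deviating from $(0,0)$. Hence $\widehat h_s=1$, and twelve records can raise the value of the refitted game by at most $12$.

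\section{Results}\label{sec:results}

From now on, $\D_n$ is an independent sample from $P$, and the library is chosen without looking at it. In asymptotic statements, $P$ is fixed, while estimators, libraries, and threat models may depend on $n$. Since poisoning changes the sample size, we require properties of estimators along every deterministic sequence of sizes $N$ with $n\le N=O(n)$. Thus $S$ is \emph{efficient at $P$} if
\[
S(\D_N)=N^{-1}\sum_{i\le N}\varphi^*(O_i)+o_P(n^{-1/2}).
\]
It is \emph{universally consistent} if $S(\D_N)\to\psi(P)$ in probability for every $P$ satisfying positivity. Statements about suprema over attacks are read in outer probability where necessary.

\subsection{The refitted estimator obeys the oracle audit}

\begin{assumption}[Overlap and nondegeneracy]\label{ass:overlap}
For a fixed $b>0$ and all $x$, we have $\min_ae_a(x)\ge b$ and $|\tau(x)|\le1-b$. The library bound satisfies $M\ge1/b$.
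\end{assumption}

With $\|u\|_\infty=\sup_x\max_a|u_a(x)|$, measure the quality of the library by
\[
R_n=\min_{u\in\U}\Bigl\{\|u-u^*\|_\infty^2+\frac{L(u)+1}n\Bigr\}
+\min_{v\in\U}\Bigl\{\|v-v^*\|_\infty^2+\frac{L(v)+1}n\Bigr\}.
\]
This plays the role of a squared nuisance rate.

\begin{theorem}\label{thm:oracle}
Under Assumption~\ref{ass:overlap}, there is a random variable $\Delta_n\ge0$, determined by $\D_n$, with
\[
\E\Delta_n\le5M^2R_n/b,\qquad|\pt(\D_n)-\po|\le\Delta_n,
\]
such that, simultaneously for both directions $s$, all $k$, and all multisets $I$ of $k$ records,
\begin{equation}\label{eq:oracle}
(n+k)\,s\pt(\D_n\cup I)\le ns\po+\sum_{z_j\in I}h^*_s(x_j)+n\Delta_n+2k\sqrt{R_n}.
\end{equation}
Moreover, for every threat model, including one chosen after seeing $\D_n$,
\begin{equation}\label{eq:sandwich}
\Aref_s(\pt)\le\Acert_s\le\Aor_s+2\Delta_n+\frac{2m}{n+m}\sqrt{R_n}.
\end{equation}
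\end{theorem}

In particular, $\pt$ is efficient when $M^2R_n=o(n^{-1/2})$. For fixed $M$, this is an $o(n^{-1/4})$ condition on the nuisance rate. It holds for $\beta$-H\"older nuisances on $[0,1]^d$ with $\beta>d/2$, where the estimator can be computed in polynomial time. Appendix~\ref{app:libraries} gives the details and other examples.

\subsection{At root-$n$ budgets, no efficient estimator moves less}

\begin{assumption}[Source-level threat model]\label{ass:sources}
The space $\X$ is partitioned into finitely many fixed sources $\X_1,\dots,\X_J$ of positive probability. Whether $I\in\I$ depends only on the number of its records in each source. For each $j$ and $s$, the essential supremum of $s\varphi^*(O)$ given $X\in\X_j$ equals $\sup_{x\in\X_j}h^*_s(x)$.
\end{assumption}

The constraints on the source counts are arbitrary, so capacities may be nested or crossed. The last condition says that the most damaging records resemble honest ones. It holds, for example, if $Y$ is binary with $0<\mu_a<1$, the nuisances are continuous, and $X$ has full support within each source.

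\begin{theorem}\label{thm:local}
Suppose Assumptions~\ref{ass:overlap} and~\ref{ass:sources} hold and $m=O(\sqrt n)$. Every estimator $S$ that is efficient at $P$ satisfies
\[
\Aref_s(S)\ge\Aor_s-o_P(n^{-1/2}).
\]
If $M^2R_n=o(n^{-1/2})$, then $\pt$ is efficient and
\[
\Aref_s(\pt)=\Aor_s+o_P(n^{-1/2}),\qquad\Acert_s=\Aor_s+o_P(n^{-1/2}).
\]
\end{theorem}

The frozen oracle audit is therefore the least refitted movement compatible with efficiency. Whenever that audit is of order $n^{-1/2}$, the ratio of the certificate to the true worst case tends to one in probability. A single estimator achieves this in both directions and for all such capacity systems.

\subsection{At fixed fractions, no universally consistent estimator moves less}

At larger budgets the relevant benchmark is nonlinear. For $0<\varepsilon<1$, define
\[
\Omega_s(\varepsilon)=\sup_Q\,s\bigl[\psi\{(1-\varepsilon)P+\varepsilon Q\}-\psi(P)\bigr],
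\]
where $Q$ ranges over laws of records for which the mixture satisfies positivity. This is the largest change in the estimand itself when a fraction $\varepsilon$ of the population is new. An attack tailored to the sample and the fitting procedure could in principle do more.

A \emph{step envelope} takes rational values and is constant on each cell of a partition generated by finitely many boxes with rational corners. We call a sequence of libraries \emph{dense} if $M_n\to\infty$, $M_n=o(n^{1/4})$, and each step envelope belongs to all sufficiently late libraries with bounded code length.

\begin{theorem}\label{thm:global}
Let the libraries be dense, and let $P$ be any law satisfying positivity. Let $\I$ contain all multisets of at most $m$ records, where $m/(n+m)\to\varepsilon\in(0,1)$. Then $\pt$ is universally consistent, and in probability
\[
\Aref_s(\pt)\to\Omega_s(\varepsilon),\qquad\Acert_s\to\Omega_s(\varepsilon).
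\]
Every universally consistent estimator $S$ satisfies $\Aref_s(S)\ge\Omega_s(\varepsilon)-o_P(1)$. The upward limit is given by
\begin{equation}\label{eq:omega}
\psi+\Omega_{+1}(\varepsilon)=\min_{c\ge1}\Biggl[c-(1-\varepsilon)\,
\E\max_{\substack{u_0,u_1\ge0\\u_0+u_1=c-1}}\Bigl\{\sum_a\sqrt{e_a(X)\{u_a+r_a(X)\}}\Bigr\}^2\Biggr],
\end{equation}
and the downward limit follows by replacing $Y$ with $1-Y$.
\end{theorem}

The level $c$ in \eqref{eq:omega} caps the contribution of one record. The estimator performs as if the best cap for the actual poisoning fraction had been chosen in advance.

One library can serve both regimes. Enumerate the step envelopes, and add those among the first $n$ that have height at most $M_n=\max\{2,\log n\}$. Give the $j$th one code length $(j+1)\log2$, and add $\log2$ to the existing code lengths. If the original libraries have bounded heights and $R_n\log^2n=o(n^{-1/2})$, the enlarged libraries meet the requirements of both Theorems~\ref{thm:local} and~\ref{thm:global}.

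\subsection{Coverage holds uniformly over attacks}

Let $\pt_\ell$ be the estimator that uses the library for sample size $\ell=\lceil\log n\rceil$. For a possibly poisoned data set, let $\widehat\sigma^2$ be the average of $(\ell/2)\{\pt_\ell(B)-\pt_\ell(B')\}^2$ over all pairs of disjoint $\ell$-record subsets $B,B'$.

\begin{corollary}\label{cor:coverage}
Suppose Assumption~\ref{ass:overlap} holds with fixed $M$, and that $R_n=o(n^{-1/2})$, $\Var\varphi^*(O)>0$, and $m=O(\sqrt n)$. With probability at least $1-\alpha-o(1)$, simultaneously for all $|I|\le m$, the interval
\[
\pt(\D_n\cup I)\pm\Bigl\{z_{1-\alpha/2}\frac{\widehat\sigma(\D_n\cup I)}{\sqrt{n+|I|}}+\frac{2Mm}{n+|I|}\Bigr\}
\]
contains $\psi$.
\end{corollary}

The analyst need not know which records were appended. If $m=o(\sqrt n)$, the interval has the efficient Wald length to first order. We do not claim that its length is optimal when $m$ is of order $\sqrt n$.

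\subsection{The remainder cannot be a product of nuisance rates}

Without poisoning, the bias of AIPW is controlled by the product of the propensity and outcome errors, and it vanishes when the propensity is known. The quantity $R_n$ behaves instead like a sum of squared errors. The next result shows that an oracle audit of the form \eqref{eq:oracle} requires this.

\begin{proposition}\label{prop:remainder}
Let $1\le k\le\sqrt n/20$. There is a family of laws with $e_1\equiv1/2$ and $\tau\equiv0$, and a library with $M=2$ and $R_n=O(k\log n/n)$ uniformly over the family, with the following property. Suppose that an estimator $S$ and a constant $\rho$ satisfy, under every law in the family and for each $N\in\{n,n+k\}$, with probability at least $0.9$,
\begin{equation}\label{eq:band}
(N+|I|)\,sS(\D_N\cup I)\le s\sum_{i\le N}\varphi^*(O_i)+\sum_{z_j\in I}h^*_s(x_j)+n\rho
\end{equation}
for both $s$ and all $|I|\le k$. Then $\rho\ge k/(4n)$.
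\end{proposition}

On this family, Theorem~\ref{thm:oracle} and Markov's inequality give \eqref{eq:band} for $\pt$ with $\rho=O(k\log n/n)$.

\subsection{Scope and limitations}

Our guarantees concern a new estimator. They do not certify an existing AIPW pipeline. The statistical results require a prespecified library, so they cover flexible function classes but not arbitrary black-box training algorithms. Solving the game takes time polynomial in the library size, which can be exponential in the model dimension. Appendix~\ref{app:libraries} describes two tractable constructions. We do not claim double robustness, and we report no experiments.

Outcomes must have a known bounded range. The certificate is valid for every catalog, but it may be conservative when the catalog excludes an arm or the extreme outcomes. The matching lower bounds cover the threat models of Theorems~\ref{thm:local} and~\ref{thm:global}. At other budgets we prove only the upper bounds.

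\section{Conclusion}

Refitting can make an AIPW estimate much more vulnerable than its frozen audit suggests. For bounded outcomes, the envelope game removes this excess: its refitted movement is bounded by a frozen-score sum on every data set. Under the stated conditions it is efficient, its certificate is asymptotically exact, and its worst-case movement is the least possible among efficient estimators at root-$n$ budgets and among universally consistent estimators at linear budgets. Natural next questions are how to solve the game for large nonconvex classes, and which other causal functionals admit such envelopes.

\newpage
\appendix
\section*{\centering SUPPLEMENTARY MATERIALS}
\numberwithin{equation}{section}

\section{Proofs of the Main Results}

We repeatedly use one symmetry. Replacing $y$ by $1-y$ replaces $w$ by $1-w$ and $r_a$ by $1-r_a$. It negates $\psi$ and $\varphi^*$, and exchanges $u^*$ with $v^*$. By \eqref{eq:kernel}, it sends $K(z;u,v)$ to $-K(z;v,u)$ and $G_\D(u,v)$ to $-G_\D(v,u)$. It therefore negates $\pt$ and exchanges $\Gamma_{+1}$ with $\Gamma_{-1}$. So it suffices to treat $s=+1$. We write $\Gamma(u)$ for $\Gamma_{+1}$ at the point mass on $u$.

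\subsection{Proof of Proposition~\ref{prop:saddle}}

\begin{proof}
The last expression in \eqref{eq:kernel} is a convex combination of $\bar u$ and $-\bar v$, which proves (i).

From \eqref{eq:envelopes},
\[
\bar u^\eta=g^++\tau,\qquad\bar v^\eta=g^--\tau,\qquad1+u^\eta_a+v^\eta_a=(g^++g^-)e_a .
\]
Hence $p(u^\eta,v^\eta)=e$, and
\[
K(z;u^\eta,v^\eta)=\Phi(z;u^\eta,e)=g^++\tau-\frac{g^+e_a-r_a+1-w}{e_a}=\varphi(z;\eta).
\]
At each $x$, some arm has $u^\eta_a=0$, and the record in that arm with $w=1$ attains the upper bound in (i). The lower bound is attained in the same way. Also,
\[
\varphi=\frac{w-\{e_{1-a}(1-r_a)+e_ar_{1-a}\}}{e_a},
\]
and the term in braces lies in $[0,1]$. Thus $|\varphi|\le1/e_a$, proving (ii).

Finally, let $p=p(u^*,v)$. Since $u^*_a+r_a=g^+e_a$,
\[
\E\{K(O;u^*,v)\mid X\}=\tau+g^+-g^+\sum_a\frac{e_a^2}{p_a}=\tau-g^+\sum_a\frac{(e_a-p_a)^2}{p_a}\le\tau .
\]
Symmetry gives the other half of (iii).
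\end{proof}

\subsection{Proof of Theorem~\ref{thm:cert}}

\begin{proof}
The minimizer may use any strategy $\pi$ in the enlarged game. By Proposition~\ref{prop:saddle}(i),
\begin{equation}\label{eq:play}
\begin{aligned}
(n+k)\pt(\D_n\cup I)&\le\max_v\sum_u\pi(u)\Bigl\{G_{\D_n}(u,v)+\sum_{z_j\in I}K(z_j;u,v)\Bigr\}\\
&\le\Gamma_{+1}(\pi)+\sum_{z_j\in I}h_\pi(x_j).
\end{aligned}
\end{equation}
This gives $\Aref_{+1}(\pt)\le\Acert_{+1}$. Since $\Gamma_{+1}(\pi_{+1})=n\pt(\D_n)$, it also gives the first inequality in \eqref{eq:frozen}.

If $u$ has the smallest code length, then $G_{\D_n}(u,v)\le nM$ for every $v$. With symmetry, this shows $|\pt|\le M$. As $\widehat h_s\le M$, the second inequality follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

The next lemma controls all of the opponent's strategies at once. It is also used for Theorem~\ref{thm:global}.

\begin{lemma}\label{lem:exp}
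Let $P$ satisfy positivity, let $u\in\U$, and let $q$ be a nonrandom propensity pair with $q_a\ge1/(2M)$. Suppose that a constant $D$ satisfies
\begin{equation}\label{eq:drift}
\sum_a\frac{e_a(u_a+r_a)}{q_a}\Bigl\{\sqrt{p_a(u,v)/q_a}-1\Bigr\}\le D
\end{equation}
almost surely for every $v\in\U$. Then there is a function $\xi\ge0$ of $\D_n$ with $\E\xi\le1$ such that
\[
\Gamma(u)\le\sum_{i=1}^n\Phi(O_i;u,q)+2nD+\lambda\{L(u)+\xi\}.
\]
\end{lemma}

\begin{proof}
Fix $v$ and set
\[
\theta=\frac{2(u_A+1-W)}{\lambda q_A},\qquad t=\frac{q_A}{p_A(u,v)} .
\]
Because $u_A+1\le M$ and $\lambda=4M^2$, we have $0\le\theta\le1$. Also,
\[
\{K(O;u,v)-\Phi(O;u,q)\}/\lambda=\theta(1-t)/2 .
\]
Convexity of the exponential and the inequality $1-t\le-\log t$ give
\[
\exp\{\theta(1-t)/2\}\le1+\theta\bigl[\exp\{(1-t)/2\}-1\bigr]\le1+\theta(t^{-1/2}-1).
\]
The conditional mean of $\theta(t^{-1/2}-1)$ given $X$ is $2/\lambda$ times the left side of \eqref{eq:drift}. Therefore $\E\exp\{(K-\Phi)/\lambda\}\le\exp(2D/\lambda)$.

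By independence and the condition on the code lengths,
\[
\Xi=\sum_{v\in\U}\exp\Bigl[\frac1\lambda\sum_{i=1}^n\{K(O_i;u,v)-\Phi(O_i;u,q)\}-\frac{2nD}\lambda-L(v)\Bigr]
\]
has mean at most one. Each exponent is at most $\xi=\max\{0,\log\Xi\}$, and $\xi\le\Xi$. Rearranging and adding $\lambda L(u)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Let $u$ attain the first minimum in $R_n$. Put $\delta_a=u_a-u^*_a$ and $\delta=\|u-u^*\|_\infty$. Then $u_a+r_a=g^+e_a+\delta_a$, and
\[
g^+\ge\sum_ae_a\frac{r_a}{e_a}=1-\tau\ge b .
\]

We apply Lemma~\ref{lem:exp} with $q=e$. For $p=p(u,v)$, let $H^2=\sum_a(\sqrt{p_a}-\sqrt{e_a})^2$. By the Cauchy--Schwarz inequality and $1/e_a\le M$, the left side of \eqref{eq:drift} is
\[
-\frac{g^+}2H^2+\sum_a\frac{\delta_a}{\sqrt{e_a}}(\sqrt{p_a}-\sqrt{e_a})
\le-\frac b2H^2+\sqrt{2M}\,\delta H\le\frac{M\delta^2}b .
\]
So we may take $D=M\delta^2/b$.

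Next,
\[
\zeta(O)=\Phi(O;u,e)-\varphi^*(O)=\delta_0+\delta_1-\delta_A/e_A
\]
has conditional mean zero and conditional variance at most $\sum_a\delta_a^2/e_a\le2M\delta^2$. Hence
\[
\E\Bigl|\sum_i\zeta(O_i)\Bigr|\le\sqrt{2Mn\delta^2}\le1+Mn\delta^2/2 .
\]
Define $n\Delta^+=|\sum_i\zeta(O_i)|+2Mn\delta^2/b+\lambda\{L(u)+\xi\}$. We have shown that
\begin{equation}\label{eq:gamma}
\Gamma(u)\le n\po+n\Delta^+,\qquad
\E\Delta^+\le\frac{5M^2}b\Bigl\{\delta^2+\frac{L(u)+1}n\Bigr\}.
\end{equation}
Define $\Delta^-$ symmetrically and let $\Delta_n=\Delta^++\Delta^-$. This gives the bound on $\E\Delta_n$. Since $n\pt(\D_n)\le\Gamma(u)$, \eqref{eq:gamma} and its mirror image give $|\pt(\D_n)-\po|\le\Delta_n$.

By Proposition~\ref{prop:saddle}(ii), $\bar u\le h^*_{+1}+2\delta\le h^*_{+1}+2\sqrt{R_n}$ everywhere. Using the point mass on $u$ in \eqref{eq:play} proves \eqref{eq:oracle}. Using it in \eqref{eq:cert} gives
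\[
\Acert_{+1}\le\Aor_{+1}+\Delta_n+\frac{2m}{n+m}\sqrt{R_n}+\po-\pt(\D_n),
\]
which proves \eqref{eq:sandwich}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}

\begin{lemma}\label{lem:contig}
Let $C_1,\dots,C_J$ be disjoint sets of records with $\nu_j=P(C_j)>0$. Independently of $\D_n$, let $I$ consist of $k_j$ independent draws from $P(\cdot\mid C_j)$ for each $j$, and put $k=\sum_jk_j$. Let $n_j$ count the reference records in $C_j$, and define
\[
Z=\sum_j\frac{k_j(n_j-n\nu_j+k_j)}{n\nu_j}.
\]
For every permutation-invariant event $E$ and every $t>0$,
\[
\Pr(\D_n\cup I\in E)\le t\,P^{n+k}(E)+\Pr(Z>\log t).
\]
\end{lemma}

\begin{proof}
Place the $n+k$ records in uniformly random order. Averaging over the positions of the appended records shows that the resulting law has density
\[
\Lambda=\frac1{(n+k)_k}\prod_j\frac{(N_j)_{k_j}}{\nu_j^{k_j}}
\]
with respect to $P^{n+k}$. Here $N_j$ is the total count in $C_j$, and $(N)_k$ is a falling factorial. On the poisoned sample, $N_j=n_j+k_j$. Since $(n+k)_k\ge n^k$,
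\[
\log\Lambda\le\sum_jk_j\log\frac{n_j+k_j}{n\nu_j}\le Z .
\]
Split $E$ according to whether $\Lambda\le t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Let $\gamma_j=\sup_{\X_j}h^*_{+1}$. Under Assumption~\ref{ass:sources}, $\Aor_{+1}$ is the maximum of $\sum_jk_j(\gamma_j-\po)/(n+k)$ over feasible count vectors. Choose a deterministic feasible vector that maximizes this expression with $\psi$ in place of $\po$. It attains $\Aor_{+1}$ to within $2|\po-\psi|m/n=O_P(1/n)$.

Fix $\delta>0$ and let $C_j=\{z:x\in\X_j,\ \varphi^*(z)>\gamma_j-\delta\}$, which has positive probability. Draw $I$ as in Lemma~\ref{lem:contig}. Then $I\in\I$, and $Z=O_P(1)$ because $k=O(\sqrt n)$. By the lemma, events whose $P^{n+k}$-probability tends to zero also have vanishing probability for $\D_n\cup I$. The efficient expansion of $S$ therefore holds on the poisoned sample, and
\[
S(\D_n\cup I)-S(\D_n)=\frac1{n+k}\sum_{z\in I}\{\varphi^*(z)-\po\}+o_P(n^{-1/2})
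\ge\Aor_{+1}-\frac{\delta m}n-o_P(n^{-1/2}).
\]
Since $\delta$ is arbitrary and $m=O(\sqrt n)$, the lower bound follows.

For a given library, $R_N\le R_n$ when $N\ge n$. So Theorem~\ref{thm:oracle} shows that $\pt$ is efficient when $M^2R_n=o(n^{-1/2})$, and the lower bound applies to it. Inequality \eqref{eq:sandwich} supplies the matching upper bounds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}

For $c_0,c_1\ge0$, the infimum of $\sum_ac_a/q_a$ over propensity pairs is $(\sqrt{c_0}+\sqrt{c_1})^2$. For a bounded envelope $u$, we can therefore define
\[
V(u)=\E\sup_q\E\{\Phi(O;u,q)\mid X\}
=\E\Bigl[\bar u-\Bigl\{\sum_a\sqrt{e_a(u_a+r_a)}\Bigr\}^2\Bigr].
\]
For $c\ge1$, let $u^c$ minimize the last integrand pointwise among envelopes of constant height $c$. Taking the smallest minimizing $u_1$ makes $u^c$ measurable. The next lemma shows that envelopes are dual to changes of population.

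\begin{lemma}\label{lem:dual}
Under positivity, $V(u^c)\to\psi$ as $c\to\infty$. For each $\varepsilon\in(0,1)$, there is a finite $c\ge1$ with
\[
(1-\varepsilon)V(u^c)+\varepsilon c\le\psi+\Omega_{+1}(\varepsilon).
\]
\end{lemma}

\begin{proof}
For $x$ with $e_0(x),e_1(x)>0$ and for $t\ge1$, define
\[
F_x(t)=t-\min\Bigl\{\sum_a\frac{e_ar_a}{q_a}:\ q_0+q_1=1,\ q_a\ge\frac{e_a}t\Bigr\}.
\]
The objective is convex in $q$, and the constraints are jointly convex in $(q,t)$. Hence $F_x$ is concave. It is continuous, $F_x(1)=\tau(x)$, and $F_x(t)-t$ is nondecreasing with values in $[-2,0]$.

For $c\ge1$, let $F_x^\dagger(c)=\sup_{t\ge1}\{F_x(t)-c(t-1)\}$. For a given $q$, the smallest admissible $t$ is $\max_ae_a/q_a$, and this choice is optimal. Thus
\begin{align*}
F_x^\dagger(c)&=\sup_q\Bigl\{c-(c-1)\max_a\frac{e_a}{q_a}-\sum_a\frac{e_ar_a}{q_a}\Bigr\}\\
&=\sup_q\ \min_{\substack{u_0,u_1\ge0\\u_0+u_1=c-1}}\Bigl\{c-\sum_a\frac{e_a(u_a+r_a)}{q_a}\Bigr\}.
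\end{align*}
The last objective is continuous, affine in $u$ on a compact interval, and concave in $q$ on a convex set. The minimax theorem of \citet{sion1958} allows us to exchange the supremum and the minimum. Consequently, $V(u^c)=\E F_X^\dagger(c)$.

We have $F_x(t)-c(t-1)\le1-(c-1)(t-1)$. So $\tau(x)\le F_x^\dagger(c)\le1$, and only values with $(c-1)(t-1)\le2$ matter in the supremum. Continuity at $t=1$ gives $F^\dagger_x(c)\to\tau(x)$. Bounded convergence proves the first claim.

For $\kappa\ge0$, let $T(\kappa)$ be the supremum of $\E F_X\{t(X)\}$ over bounded measurable $t\ge1$ with $\E t(X)=1+\kappa$. The function $T$ is finite and concave. Adding constants to $t$ shows that $T(\kappa)-\kappa$ is nondecreasing. Now fix $\kappa=\varepsilon/(1-\varepsilon)>0$. Then $T$ has a finite supergradient $c\ge1$ at $\kappa$, so every bounded measurable $t\ge1$ satisfies
\[
\E\bigl[F_X\{t(X)\}-c\{t(X)-1\}\bigr]\le T(\kappa)-c\kappa .
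\]
Enumerate the rationals in $[1,\infty)$, starting with $1$, and let $t(x)$ be the best of the first $j$. As $j\to\infty$, bounded convergence gives
\begin{equation}\label{eq:dual}
V(u^c)+c\kappa\le T(\kappa).
\end{equation}

It remains to realize $T(\kappa)$ by mixtures. Take $t$ admissible for $T(\kappa)$, and let $q(x)$ be a measurable minimizer in $F_x\{t(x)\}$. Let $\kappa Q$ place mass $\{t(x)q_a(x)-e_a(x)\}P_X(dx)$ on the record with covariate $x$, arm $a$, and $w=1$. This measure is nonnegative and has total mass $\kappa$.

The law $(P+\kappa Q)/(1+\kappa)$ has covariate density $t/(1+\kappa)$ with respect to $P_X$, and positive propensities $q_a$. Its conditional mean of $1-W$ in arm $a$ is $e_ar_a/(tq_a)$. Its treatment effect is therefore
\[
\frac1{1+\kappa}\E\Bigl[t\Bigl(1-\sum_a\frac{e_ar_a}{tq_a}\Bigr)\Bigr]=\frac{\E F_X\{t(X)\}}{1+\kappa}.
\]
Hence $T(\kappa)\le(1+\kappa)\{\psi+\Omega_{+1}(\varepsilon)\}$. Dividing \eqref{eq:dual} by $1+\kappa$ completes the proof.
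\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
\emph{Step 1: a fixed step envelope.} Let $u$ be a step envelope, and take $n$ large enough that $u\in\U$. Choose $q(x)$ measurably to minimize $\sum_ae_a(u_a+r_a)/q_a$ over propensity pairs with $q_a\ge1/(2M)$. Every $p=p(u,v)$ lies in this convex set, so first-order optimality gives
\[
\sum_a\frac{e_a(u_a+r_a)}{q_a^2}(p_a-q_a)\le0 .
\]
Since $\sqrt t-1\le(t-1)/2$, condition \eqref{eq:drift} holds with $D=0$. The variable $\Phi(O;u,q)$ has absolute value at most $2M^2$ and mean at most $V(u)$. Lemma~\ref{lem:exp} and Chebyshev's inequality yield
\begin{equation}\label{eq:lln}
\Gamma(u)/n\le V(u)+O_P(M_n^2/\sqrt n)=V(u)+o_P(1).
\end{equation}
The same argument applies to the same library at any sample size $N\ge n$.

\emph{Step 2: approximation and consistency.} Round the values of $u^c$ down to a finite rational grid, and approximate the resulting level sets in $P_X$-measure by sets in the algebra generated by rational boxes. This gives step envelopes of height at most $c$ that converge to $u^c$ in probability. By continuity and bounded convergence, their $V$-values tend to $V(u^c)$.

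Because $\pt(\D_n)\le\Gamma(u)/n$, \eqref{eq:lln} and the first claim of Lemma~\ref{lem:dual} show that $\pt(\D_n)\le\psi+o_P(1)$, and likewise at sizes $N\ge n$. Symmetry gives universal consistency.

\emph{Step 3: upper bound.} If $u$ is a step envelope of height at most $c$, then $V(u)\le c$. By \eqref{eq:cert} and \eqref{eq:lln},
\[
\pt(\D_n)+\Acert_{+1}\le\max_{k\le m}\frac{nV(u)+kc}{n+k}+o_P(1)=(1-\varepsilon)V(u)+\varepsilon c+o_P(1).
\]
Step 2 now gives, for every $c\ge1$,
\begin{equation}\label{eq:upper}
\psi+\Acert_{+1}\le(1-\varepsilon)V(u^c)+\varepsilon c+o_P(1).
\end{equation}
By Lemma~\ref{lem:dual}, $\Acert_{+1}\le\Omega_{+1}(\varepsilon)+o_P(1)$.

\emph{Step 4: lower bound.} Let $S$ be universally consistent. Fix an admissible $Q$ and $0<\varepsilon'<\varepsilon$. Then $P'=(1-\varepsilon')P+\varepsilon'Q$ also satisfies positivity. Extend $\D_n$ to an independent sequence $O_1,O_2,\dots$ from $P$, and independently draw $B\sim\mathrm{Bin}(n+m,1-\varepsilon')$.

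The multiset consisting of $O_1,\dots,O_B$ and $n+m-B$ independent draws from $Q$ is distributed as a sample of size $n+m$ from $P'$. With probability tending to one, $B\ge n$, and then this multiset equals $\D_n\cup I$ for some $I\in\I$. Consistency at $P$ and $P'$ gives
\[
\Aref_{+1}(S)\ge\psi(P')-\psi(P)-o_P(1).
\]
By dominated convergence with respect to $P_X+Q_X$, $\psi(P')$ is continuous in $\varepsilon'\in(0,1)$. Let $\varepsilon'\uparrow\varepsilon$ and take the supremum over $Q$. This proves the lower bound.

Applying the lower bound to $\pt$ and using Step 3 proves both limits. It also shows, through \eqref{eq:upper}, that $\psi+\Omega_{+1}(\varepsilon)\le(1-\varepsilon)V(u^c)+\varepsilon c$ for every $c\ge1$. Lemma~\ref{lem:dual} gives equality for some $c$, which is \eqref{eq:omega}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:coverage}}

\begin{proof}
Let $\sigma^2=\Var\varphi^*(O)$. By Theorem~\ref{thm:oracle}, $\sqrt\ell\{\pt_\ell(\D_\ell)-\psi\}$ converges in law to $N(0,\sigma^2)$. Replacing one record changes each entry of the game by at most $2M$, and so changes $\pt_\ell$ by at most $2M/\ell$. By McDiarmid's inequality, $\sqrt\ell(\pt_\ell-\E\pt_\ell)$ is uniformly sub-Gaussian. Tightness then forces $\sqrt\ell(\E\pt_\ell-\psi)$ to be bounded. Uniform integrability gives $\ell\Var(\pt_\ell)\to\sigma^2$.

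On clean data, $\widehat\sigma^2$ is a $U$-statistic of order $2\ell$ with mean $\ell\Var(\pt_\ell)$ and kernel in $[0,2M^2\ell]$. Its variance is at most $(2\ell/n)(2M^2\ell)^2$, which tends to zero. After at most $m$ records are appended, at most a fraction $2\ell m/n$ of the pairs $(B,B')$ contain a new record. So $\widehat\sigma^2$ changes by at most $4M^2\ell^2m/n$, which also tends to zero. Thus $\widehat\sigma\to\sigma$ in probability, uniformly over attacks.

Finally, Theorem~\ref{thm:cert} gives
\[
|\pt(\D_n\cup I)-\psi|\le|\pt(\D_n)-\psi|+2Mm/(n+|I|)
\]
for all $|I|\le m$. Asymptotic normality of $\pt(\D_n)$ and $m/n\to0$ complete the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:remainder}}

\begin{proof}
Let $X$ be uniform on $\X=\{1,\dots,n^2\}$, let $e_1\equiv1/2$, and let $Y$ be binary. For $B\subseteq\X$ with $|B|\le k$, let $P_B$ have $\mu_0=\mu_1=1/2$ on $B$ and $\mu_0=\mu_1=3/4$ elsewhere. Write $\varphi_B$ for its AIPW score. The library of all envelopes of these laws has at most $2(n^2+1)^k$ members, each of height at most $2$. Equal code lengths give $R_n=O(k\log n/n)$.

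Let $C=\{z:a=0,\ y=0\}$. Then $P_\varnothing(C)=1/8$ and $\varphi_\varnothing=3/2$ on $C$. Draw $\D_n$ from $P_\varnothing$, and independently draw $k$ records $I$ from $P_\varnothing(\cdot\mid C)$.

In Lemma~\ref{lem:contig}, $Z$ has mean $8k^2/n\le0.02$ and variance $7k^2/n\le0.0175$. Chebyshev's inequality gives $\Pr(Z>\log2)<0.04$. Apply the lemma with $t=2$ to the failure of \eqref{eq:band} under $P_\varnothing$, for $N=n+k$, $s=-1$, and no appended records. With probability at least $0.76$,
\begin{equation}\label{eq:low}
(n+k)S(\D_n\cup I)\ge\sum_{i\le n}\varphi_\varnothing(O_i)+\tfrac32k-n\rho .
\end{equation}

Now condition on $I$, and let $B$ be its set of covariate values. With probability at least $1-k/n$, no reference covariate lies in $B$. On that event, the measures $P_\varnothing^n$ and $P_B^n$ agree, and so do their scores on $\D_n$. Under $P_B$ we have $h^*_{+1}=1$ on $B$. Apply \eqref{eq:band} under $P_B$, with $N=n$ and $s=+1$. With probability at least $0.9-k/n$,
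\begin{equation}\label{eq:high}
(n+k)S(\D_n\cup I)\le\sum_{i\le n}\varphi_\varnothing(O_i)+k+n\rho .
\end{equation}
Inequalities \eqref{eq:low} and \eqref{eq:high} hold together with positive probability. Hence $2n\rho\ge k/2$.
\end{proof}

\section{Additional Technical Details}\label{app:libraries}

\subsection{Libraries from nuisance classes}

Among triples with $e_a\ge b$, the maps in \eqref{eq:envelopes} are Lipschitz in the supremum norm with constant $(1+1/b)^2$. Indeed, $g^\pm\le1/b$, and $g^\pm$ is Lipschitz with constant $1/b+1/b^2$.

Suppose $\eta^*$ belongs to a class of such triples that has a $\delta_n$-net of size at most $\exp(n\delta_n^2)$, where $n\delta_n^2\ge1$. The envelopes of the net, with equal code lengths, then give $R_n=O(\delta_n^2)$.

For example, suppose all three nuisances are logistic in $d$ bounded covariates, with at most $t\ge1$ nonzero bounded coefficients. Round the coefficients to multiples of $1/(nt)$ and clip the propensities to $[b,1-b]$. This gives $R_n=O\{t\log(dn)/n\}$.

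\subsection{Polynomial-time computation for H\"older classes}

Let the nuisances lie in a known $\beta$-H\"older ball on $[0,1]^d$, with $\beta$ and $d$ fixed. Partition the cube into $J$ equal subcubes. On each subcube, take all triples of polynomials of degree less than $\beta$ whose coefficients lie on a bounded grid of mesh $1/n$. Clip the propensities to $[b,1-b]$ and the regressions to $[0,1]$, and form the envelopes. Each subcube then has $n^{O(1)}$ local envelopes.

Let $\U$ consist of all ways to choose one local envelope per subcube, with equal code lengths. Taylor's theorem gives
\[
R_n=O\{J^{-2\beta/d}+J\log n/n\}.
\]
Balancing the two terms yields $R_n=O\{(\log n/n)^{2\beta/(2\beta+d)}\}$. If $\beta>d/2$, then $R_n\log^2n=o(n^{-1/2})$.

The payoff is a sum over subcubes and the strategy sets are products. Playing an optimal strategy in each subcube is therefore optimal overall, and $\val(G_\D)$ is the sum of the $J$ local values. Each local value is a linear program of polynomial size. In \eqref{eq:cert}, both $\Gamma_s(\pi)$ and $h_\pi$ depend only on the subcube marginals of $\pi$. For each $k$, the certificate is thus a convex program in polynomially many variables.

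\subsection{A convex--concave version}

If all envelopes have the same constant height $c$, then $u=(c-1)(1-f,f)$ for a function $f$ with values in $[0,1]$, and
\[
K(z;u,v)=-c+2c\,\frac{v_a+w}{1+u_a+v_a}.
\]
This is convex in $u$ and concave in $v$. Let $f$ range over the combinations, with coefficients in $[0,1]$, of $J$ nonnegative basis functions that sum to one, such as B-splines. The unpenalized game is then a smooth convex--concave problem on two boxes, and it has a pure saddle point. The proof of Theorem~\ref{thm:cert} applies unchanged, with $\widehat h_s\equiv c$.

Suppose Assumption~\ref{ass:overlap} holds and $\max_s\sup_xh_s^*(x)\le c\le M$. Replace $g^\pm$ by $c\mp\tau$ in \eqref{eq:envelopes}. The resulting $u^*$ and $v^*$ are envelopes of height $c$. They still satisfy $u^*_a+r_a=g^+e_a$, $g^+\ge b$, and $\Phi(\cdot;u^*,e)=\varphi^*$, together with the mirror-image relations. The proof of Theorem~\ref{thm:oracle} therefore applies with these envelopes in $R_n$ and with $h^*_s$ replaced by $c$.

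Restricting the coefficients to a grid of mesh $1/n$ changes the estimator by $O(c^2/n)$ on every data set. So the convex--concave estimator satisfies \eqref{eq:oracle} in this form, up to that error, with code length $O(J\log n)$. It gives up profile-specific constants in exchange for a standard optimization problem.

\end{document}
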